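# A Square-Root Law for Hedging in Fixed-Dataset Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic offline reinforcement learning algorithms often return stochastic policies. We ask how much of this randomness is statistically necessary: over how many of its $A$ actions must a policy hedge in each state? For a finite model class $\mathcal M$ and single-policy concentrability $C$, it is known that $O(C\ln(|\mathcal M|/\delta)/\varepsilon^2)$ samples yield an $\varepsilon$-optimal policy with probability $1-\delta$. We show that a deterministic policy requires $\Theta(C\ln|\mathcal M|/(\delta\varepsilon^2))$ samples, which is exponentially worse in $\ln(1/\delta)$. The transition between the two behaviors occurs at about $\sqrt A$ actions per state. With $O(\sqrt{A\ln(1/\delta)})$ actions, the unrestricted guarantee is recovered, whatever the horizon, state space and accuracy. With fewer than $\sqrt A$, every algorithm loses a polynomial factor at polynomially small $\delta$, and we determine its exponent for large $A$. The upper bounds rest on a sparse rounding of policies that is hypercontractive.

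## 1 Introduction

In *fixed-dataset policy optimization* (FDPO), an algorithm receives logged transitions and must commit to a policy. Buckman, Gelada and Bellemare (2021) judge such algorithms by high-probability bounds on suboptimality, and explain why good algorithms are pessimistic. They also notice that the pessimistic policy tends to be stochastic, which they interpret as hedging against epistemic uncertainty. Their state-wise uncertainty bound is indexed by a set $\Pi_{\rm local}$ of permitted action distributions, and they leave the use of rich sets to future work.

Their observation concerns the maximizer of a particular lower bound, so it could be an artifact of that bound. We ask whether *every* algorithm must hedge, and how rich $\Pi_{\rm local}$ must be. Call a policy *$k$-sparse* if it uses at most $k$ actions in each state. Our main contribution is the following account of the cost of sparsity, under general function approximation and single-policy coverage.

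| Actions per state | Samples for suboptimality $\varepsilon$ with probability $1-\delta$ |
|---|---|
| $k=1$ | $\Theta\big(C\ln\lvert\mathcal M\rvert/(\delta\varepsilon^2)\big)$ |
| $k=A^\sigma$, $0<\sigma<\frac12$ | about $\min\{\varepsilon^{-2}\delta^{-(1-2\sigma)/(1-\sigma)},\ \varepsilon^{-1/\sigma}\}$ |
| $k\ge27\sqrt{A\ln(2/\delta)}$ | $O\big(C\ln(\lvert\mathcal M\rvert/\delta)/\varepsilon^2\big)$, as for unrestricted policies |

The first row is tight up to universal constants once the model class is moderately large (Theorem 2). The middle row describes exponents for large $A$ and polynomially small $\delta$, and Corollary 1 makes it precise.

We first state a version of the pessimism principle for a decision-maker who cannot hedge freely. This one rule gives all of our upper bounds. We then analyze deterministic policies, followed by $k$-sparse policies. Proofs are in Appendix A, and earlier work is discussed in Appendix B.

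## 2 How Restricted Choices Impact Regret

Consider a compact metric space $\mathcal X$ of choices, an unknown objective $f$, and a finite set $\mathcal V$ of plausible continuous objectives. A decision-maker who may hedge picks a distribution on $\mathcal X$ and receives its mean value. Ours may toss coins, but receives the value of the one choice that comes up.

**Definition 1.** The *quantile-pessimistic rule* at level $\delta$ finds the largest $\ell^*$ for which some distribution $\nu^*$ on $\mathcal X$ satisfies
$$\nu^*\{x:g(x)<\ell^*\}\le\delta\qquad\text{for all }g\in\mathcal V,$$
and returns $\hat x\sim\nu^*$.

The maximum exists by weak compactness.

**Theorem 1.** *If $f\in\mathcal V$, then $f(\hat x)\ge\ell^*$ with probability at least $1-\delta$. For every distribution $\nu$ on $\mathcal X$,*
$$\ell^*\ \ge\ \mathbb E_\nu f-\delta^{-1/p}\max_{g\in\mathcal V}\|(f-g)_+\|_{L^p(\nu)}$$
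*holds with $p=2$. If $f$ is $\nu$-almost surely constant, it holds for every $p\in[2,\infty]$.*

*Proof.* See Appendix A.1.

The distribution $\nu$ appears only in the analysis, so it may depend on the unknown $f$. The cost of confidence is set by the number of moments of the error that we can control under $\nu$. Two moments cost $\delta^{-1/2}$, while $\ln(1/\delta)$ moments cost a constant. The rest of the paper works out how many moments $k$ actions per state can provide.

## 3 FDPO Background

We use finite MDPs with horizon $H$, a fixed start state, $A$ actions, and states partitioned into $H$ layers. A model $M$ gives each state-action pair $z$ a distribution $M(\cdot|z)$ over finitely many outcomes, each consisting of a reward and a next state. In every model, the return of an episode lies in $[0,1]$. The learner knows a finite class $\mathcal M$ containing the true model $M^\star$. The number of states plays no role in our upper bounds.

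Write $J_M(\pi)$ for the expected return of a Markov policy $\pi$, and set $J=J_{M^\star}$ and $\mathrm{SubOpt}(\pi)=\max_{\pi'}J(\pi')-J(\pi)$. Expectation over trajectories of $\pi$ in $M^\star$ is $\mathbb E^\pi$, and $d^\pi(z)$ is the probability of visiting $z$.

The dataset has $n$ independent transitions, each with $z\sim\Phi$ and an outcome drawn from $M^\star(\cdot|z)$. For $\delta\le1/4$, put
$$C^\pi=\max_z\frac{d^\pi(z)}{\Phi(z)},\qquad \iota=\ln\frac{4|\mathcal M|}{\delta},\qquad \eta_\pi=\frac{60\,C^\pi\iota}{n}.$$
We do not divide $d^\pi$ by $H$, so $C^\pi\ge H$. A problem $(\mathcal M,\Phi)$ is *$C$-covered* if every model has an optimal policy, possibly stochastic, with $C^\pi\le C$. Our lower bounds allow the algorithm to be randomized and to know $\Phi$.

**Definition 2.** The algorithm $\mathcal O_k$ keeps the set $\mathcal V$ of models whose likelihood is at least $e^{-\iota}$ times the maximum. It applies the quantile-pessimistic rule at level $\delta/2$ to the objectives $\{J_M:M\in\mathcal V\}$ on the space of $k$-sparse policies.

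This algorithm does not use $\Phi$ or $C$. Its statistical input is the following form of the standard likelihood argument.

**Lemma 1.** *With probability at least $1-\delta/2$, we have $M^\star\in\mathcal V$, and for each $M\in\mathcal V$ there is a function $F_M$ from trajectories to $[0,1]$ such that, for all policies $w$ and $\pi$,*
$$J(w)-J_M(w)\le\mathbb E^wF_M,\qquad \mathbb E^\pi F_M^2\le\eta_\pi .$$

*Proof.* See Appendix A.2.

When $k=A$, we can apply Theorem 1 with $\nu$ a point mass at $\pi$ and $p=\infty$. With probability $1-\delta$, the output $\hat\pi$ then satisfies
$$\mathrm{SubOpt}(\hat\pi)\le\inf_\pi\big(\mathrm{SubOpt}(\pi)+\sqrt{\eta_\pi}\big).\tag{1}$$
Guarantees of this form are known (Uehara and Sun, 2022), and (1) is our benchmark. For smaller $k$, the same argument gives (1) with the infimum restricted to $k$-sparse policies. The difficulty arises when the good, well-covered policies are spread over many actions, as the data collection policy often is.

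## 4 Deterministic Policies

A simple way to obtain a deterministic policy is to learn a stochastic one and sample an action for each state. This preserves expected suboptimality, so Markov's inequality gives a sample complexity of order $1/(\delta\varepsilon)^2$. Exactly one of the two factors of $1/\delta$ can be removed.

**Theorem 2 (Deterministic FDPO suboptimality bounds).**

*(a) With probability at least $1-\delta$, the output of $\mathcal O_1$ satisfies*
$$\mathrm{SubOpt}(\hat\pi)\le\inf_\pi\Big(\mathrm{SubOpt}(\pi)+\sqrt{2\eta_\pi/\delta}\Big).$$

*(b) Let $\delta\le1/1600$, let $N\ge\max\{1/\delta,\ln n\}^4$ be an integer, and let $h=\lceil\log_2(8n^2+8\ln 16N)\rceil$ and $C\ge4h$. There is a $C$-covered problem with two actions, horizon $h+1$ and $|\mathcal M|\le N$ with the following property. For every algorithm that returns a deterministic policy, there is a model under which, with probability greater than $\delta$,*
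$$\mathrm{SubOpt}(\hat\pi)\ge\frac1{160}\min\Big\{1,\sqrt{\frac{C\ln N}{\delta n}}\Big\}.$$

*Proof.* See Appendices A.3 and A.6.

In the range of part (b) we have $\iota\le2\ln N$, so the bounds match up to a universal constant. In the worst case, giving up hedging is as costly as discarding all but a $\delta$ fraction of the data. At $\delta=1/n$, a stochastic policy achieves suboptimality $\tilde O(n^{-1/2})$ on these problems, while a deterministic policy can guarantee nothing better than a constant.

The hard instances have many equally good routes and a few bad ones, which the data cannot locate. A hedged policy puts little weight on the bad routes. A deterministic policy occasionally puts all of its weight on one.

## 5 The Square-Root Law

We now permit $k$ actions per state. We bound the suboptimality from above and below, and then compare the bounds.

### 5.1 Sufficiency of Sparse Hedging

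**Theorem 3 (Sparse FDPO suboptimality bound).** *Let $2\le q\le p<\infty$ and $\sigma=\frac{p/q-1}{p-1}$. There is a constant $c_p$, depending only on $p$, such that if $k\ge c_pA^\sigma$, then with probability at least $1-\delta$ the output of $\mathcal O_k$ satisfies*
$$\mathrm{SubOpt}(\hat\pi)\le\inf_\pi\Big(\mathrm{SubOpt}(\pi)+\eta_\pi^{1/q}(2/\delta)^{1/p}\Big).$$
*When $q=2$, one may take $c_p=27\sqrt p$. In particular, $k\ge27\sqrt{A\ln(2/\delta)}$ gives (1) with $e\sqrt{\eta_\pi}$ in place of $\sqrt{\eta_\pi}$.*

*Proof.* See Appendix A.5.

The required $k$ does not depend on $H$, $n$ or the target accuracy. This is not evident, because thinning a policy from $A$ actions to $k$ can multiply its concentrability by $(A/k)^H$. The proof avoids the concentrability of the thinned policy by using the following rounding.

**Lemma 2 (Hypercontractive sparse rounding).** *Let $p,q,\sigma,c_p$ be as in Theorem 3. For every distribution $\beta$ on $A$ actions and every $Q\in\mathbb R^A$, there is a random distribution $w$, supported on at most $c_pA^\sigma$ actions, such that $\langle w,Q\rangle=\langle\beta,Q\rangle$ always, and*
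$$\big(\mathbb E\langle w,x\rangle^p\big)^{1/p}\le\Big(\sum_a\beta_ax_a^q\Big)^{1/q}\qquad\text{for all }x\ge0.\tag{2}$$

*Proof.* See Appendix A.4.

The constant in (2) is exactly one. The inequality can therefore be applied at every step of the Bellman recursion without accumulating a loss.

### 5.2 Necessity of Sparse Hedging

**Theorem 4 (Sparse FDPO lower bound).** *Suppose that $8\le(A/k)^h\le1/(50\delta)$ for an integer $h$, and let $C\ge4h$. For every $n$, there is a $C$-covered problem with $A$ actions, horizon $h+1$ and $|\mathcal M|\le4A^{2h}$ with the following property. For every algorithm that returns a $k$-sparse policy, there is a model under which, with probability greater than $\delta$,*
$$\mathrm{SubOpt}(\hat\pi)\ge\frac1{45\ln(8A^h)}\min\Big\{k^{-h},\ \Big(\frac{\sqrt A}{k}\Big)^h\sqrt{\frac Cn}\Big\}.$$

*Proof.* See Appendix A.7.

The factor $(\sqrt A/k)^h$ explains the threshold. Each level of a tree divides the data by $A$, which multiplies the largest undetectable error by $\sqrt A$. Hedging divides the weight on that error by at most $k$. If $k<\sqrt A$, the error grows faster than it can be diluted.

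### 5.3 The Relationship Between the Two Bounds

Fix $c>0$. Consider sequences of $C_n$-covered problems with $A$ actions and $C_n\ln(2|\mathcal M_n|)=n^{o(1)}$. Let $\theta_{A,k}(c)$ be the supremum of those $\theta$ for which, on every such sequence, some algorithm returns a $k$-sparse policy with suboptimality $O(n^{-\theta})$ with probability $1-n^{-c}$ under every model.

**Corollary 1 (The optimal exponent).** *Define*
$$\theta(\sigma,c)=\frac12-\Big(\frac12-\sigma\Big)_+\min\Big\{1,\frac{c}{1-\sigma}\Big\}.$$
*Then $\theta_{A,k}(c)\le\theta(\log_Ak,c)$ for all $1\le k<A$, with equality when $k=1$. For every $\sigma\in(0,1)$,*
$$\lim_{A\to\infty}\theta_{A,\lceil A^\sigma\rceil}(c)=\theta(\sigma,c).$$

*Proof.* See Appendix A.8.

At the customary confidence $1-1/n$, the optimal rate with $A^\sigma$ actions per state therefore has exponent tending to $\min\{\sigma,1/2\}$.

## 6 Discussion and Conclusion

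The stochastic policies observed by Buckman et al. reflect a requirement of the problem. Under general function approximation, every algorithm with a guarantee like (1) must hedge, and about $\sqrt A$ actions per state are necessary and sufficient.

**On ensembles.** One might instead return a mixture of $m$ deterministic policies and draw one for each episode. Appendix A.7 applies to such mixtures, even with two actions. At $\delta=1/n$, it gives suboptimality $\tilde\Omega(1/m)$. An ensemble thus needs $\tilde\Omega(\sqrt n)$ members to match (1), whereas the number of actions needed per state grows at most as $\sqrt{A\ln n}$.

**Expectation and confidence.** None of these effects appears in expected suboptimality, since sampling a deterministic policy preserves the mean. They belong to the high-probability criterion, which is the relevant one when a single learned policy is deployed many times.

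**Future directions.** Our results are statistical, and $\mathcal O_k$ is not computationally efficient. For $k>1$, the bounds differ by logarithmic factors and by the factor $c_p$ in $k$, so the exact exponent for a fixed small $A$ remains open. We also do not know whether the factor $\sqrt{\ln(1/\delta)}$ in the sufficient number of actions is needed.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

The first claim is the constraint of Definition 1 for $g=f$. For the second, take any $\varepsilon>\delta^{-1/p}\max_g\|(f-g)_+\|_{L^p(\nu)}$ and set $\ell=\mathbb E_\nu f-\varepsilon$. It suffices to show that $\ell$ is feasible.

If $f$ is constant under $\nu$, Markov's inequality gives $\nu\{g<\ell\}=\nu\{f-g>\varepsilon\}\le\delta$.

For general $f$ and $p=2$, let $d\nu'\propto(f-\ell)_+^2\,d\nu$. By Jensen's inequality, the normalizing constant is at least $\varepsilon^2$. On $\{g<\ell\}$ we have $(f-\ell)_+\le(f-g)_+$. Hence
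$$\nu'\{g<\ell\}\le\mathbb E_\nu(f-g)_+^2/\varepsilon^2\le\delta.\qquad\blacksquare$$

### A.2 Proof of Lemma 1

Let $L_M$ be the likelihood of $M$, and let
$$D_M^2(z)=\sum_o\Big(\sqrt{M(o|z)}-\sqrt{M^\star(o|z)}\Big)^2.$$
Since $\mathbb E[L_M/L_{M^\star}]\le1$, Markov's inequality and a union bound give $\Pr(M^\star\notin\mathcal V)\le\delta/4$. Also,
$$\mathbb E\sqrt{L_M/L_{M^\star}}\le\exp(-n\,\mathbb E_\Phi D_M^2/2).$$
A model with $\mathbb E_\Phi D_M^2>3\iota/n$ therefore belongs to $\mathcal V$ with probability at most $e^{\iota/2-3\iota/2}=e^{-\iota}$. So, with probability at least $1-\delta/2$, we have $M^\star\in\mathcal V$ and $\mathbb E_\Phi D_M^2\le3\iota/n$ for all $M\in\mathcal V$.

Fix such an $M$. For a trajectory with pairs $z_i$ and outcomes $o_i$, let
$$\rho_i=\frac{M(o_i|z_i)}{M^\star(o_i|z_i)},\qquad F_M=\Big(1-\prod_i\rho_i\Big)_+ .$$
The return $R$ lies in $[0,1]$, and $J_M(w)\ge\mathbb E^w[R\prod_i\rho_i]$. Hence $J(w)-J_M(w)\le\mathbb E^wF_M$.

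For the second moment, let $y_i=\sqrt{\rho_i}-1$. Given the past and $z_i$, this has mean $-D_M^2(z_i)/2$ and second moment at most $D_M^2(z_i)$. Put
$$Z=\sum_i\big(y_i+\tfrac12D_M^2(z_i)\big),\qquad U=\sum_i\big(y_i^2+\tfrac12D_M^2(z_i)\big),\qquad B=\mathbb E^\pi\sum_iD_M^2(z_i).$$
The terms of $Z$ are martingale differences, so $\mathbb E^\pi Z^2\le B$. Also $\mathbb E^\pi U\le3B/2$.

If all $y_i\ge-1/2$, then $\ln(1+y_i)\ge y_i-y_i^2$, and so $F_M\le(-\sum_i\ln\rho_i)_+\le2|Z|+2U$. Otherwise $4U\ge1$. In both cases $F_M\le2|Z|+\min\{1,4U\}$. Therefore
$$\mathbb E^\pi F_M^2\le8\,\mathbb E^\pi Z^2+8\,\mathbb E^\pi U\le20B\le20\,C^\pi\,\mathbb E_\Phi D_M^2\le\eta_\pi.\qquad\blacksquare$$

### A.3 Suboptimality of Deterministic Policies

Work on the event of Lemma 1 and fix $\pi$. Form a deterministic policy $W$ by drawing an action from $\pi(\cdot|s)$ independently at each state. No state is visited twice, so the trajectory law of $W$, averaged over $W$, is that of $\pi$. Thus $\mathbb E J(W)=J(\pi)$, and for $M\in\mathcal V$,
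$$\mathbb E\big(J(W)-J_M(W)\big)_+^2\le\mathbb E\big(\mathbb E^WF_M\big)^2\le\mathbb E^\pi F_M^2\le\eta_\pi .$$
Theorem 1 at level $\delta/2$ gives $\ell^*\ge J(\pi)-\sqrt{2\eta_\pi/\delta}$ for every $\pi$. This proves Theorem 2(a). $\blacksquare$

### A.4 Hypercontractive Sparse Rounding

**Construction.** Discard actions with $\beta_a=0$, and fix $\lambda\in(0,1]$, to be chosen below. Give action $a$ the *size* $\beta_a^{1-\sigma}$. By concavity, the sizes sum to at most $A^\sigma$.

Each action of size greater than $\lambda/2$ forms its own group, and we set $w_a=\beta_a$. Pack the others greedily into *light* groups, closing a group as soon as its total size exceeds $\lambda/2$. Every light group has size at most $\lambda$, and there are at most $2A^\sigma/\lambda+1$ groups in all.

For a light group $G$, consider the polytope of vectors $w\in\mathbb R_{\ge0}^G$ with
$$\sum_Gw_a=\sum_G\beta_a,\qquad\sum_Gw_aQ_a=\sum_G\beta_aQ_a,\qquad\sum_Gw_a\beta_a^{-\sigma}=\sum_G\beta_a^{1-\sigma}.$$
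It is compact, it contains $\beta|_G$, and each vertex has at most three nonzero coordinates. Write $\beta|_G$ as a convex combination of vertices and draw a vertex with those probabilities, independently across groups. The result is a distribution $w$ with $\mathbb Ew=\beta$ and $\langle w,Q\rangle=\langle\beta,Q\rangle$, supported on at most $6A^\sigma/\lambda+3$ actions.

**Moments within a group.** Inequality (2) is trivial if $\langle\beta,x\rangle=0$, so normalize $\langle\beta,x\rangle=1$ and put $y=x-1$. Then
$$\langle w,x\rangle=1+\sum_G\xi_G,\qquad\xi_G=\sum_{a\in G}(w_a-\beta_a)y_a,$$
where the sum is over light groups. The $\xi_G$ are independent and centered.

The numbers $u_a=w_a\beta_a^{-\sigma}$ sum to at most $\lambda$ over $G$. Hölder's inequality gives
$$\Big|\sum_Gw_ay_a\Big|^p\le\lambda^{p-1}\sum_Gu_a\beta_a^{\sigma p}|y_a|^p .$$
We have $\mathbb Eu_a=\beta_a^{1-\sigma}$ and $1-\sigma+\sigma p=p/q\ge1$. The expectation of the right side is thus $\lambda^{p-1}\sum_G(\beta_a|y_a|^q)^{p/q}$. Centering costs a factor of two, so
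$$\|\xi_G\|_p\le2\lambda^{1-1/p}\Big(\sum_G\beta_a|y_a|^q\Big)^{1/q}.\tag{3}$$
Let $v=\sum_a\beta_ay_a^2$ and $t=\sum_a\beta_a|y_a|^q$.

**The case $q=2$.** We use the following inequality (Rio, 2009, Proposition 2.1): if $p\ge2$ and $\mathbb E[Y|X]=0$, then $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$. Applying it one group at a time and using (3),
$$\|\langle w,x\rangle\|_p^2\le1+4(p-1)\lambda^{2-2/p}\,v .$$
Take $\lambda=1/(4\sqrt p)$. The coefficient of $v$ is $\frac{p-1}{4p}(16p)^{1/p}$. This is at most $\sqrt{32}/6<1$ for $2\le p\le3$, and at most $48^{1/3}/4<1$ for $p\ge3$. Since $1+v=\sum_a\beta_ax_a^2$, we obtain (2). The support has at most $24\sqrt pA^\sigma+3\le27\sqrt pA^\sigma$ actions.

**General $q$.** Let $Z=\sum_G\xi_G$. A light group has $\sum_Gw_a\le\lambda$, so Cauchy–Schwarz gives $\mathbb E\xi_G^2\le\lambda\sum_G\beta_ay_a^2$. Hence $\mathbb EZ^2\le\lambda v$. By (3), $\sum_G\mathbb E|\xi_G|^p\le2^p\lambda\,t^{p/q}$.

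Rosenthal's inequality (1970) and Taylor's theorem provide a constant $R_p$ with
$$\mathbb E|Z|^p\le R_p\Big((\mathbb EZ^2)^{p/2}+\sum_G\mathbb E|\xi_G|^p\Big),\qquad|1+z|^p\le1+pz+R_p(z^2+|z|^p).$$
Consequently, for some $R_p'\ge1$,
$$\mathbb E\langle w,x\rangle^p\le1+R_p'\lambda\max\{v,\ v^{p/2},\ t^{p/q}\}.$$

Now let $\Xi=(\sum_a\beta_ax_a^q)^{p/q}$. Monotonicity of norms gives $\Xi\ge(1+v)^{p/2}\ge1+\max\{v,v^{p/2}\}$. Differentiation shows that $(1+y)^q\ge1+qy+|y|^q$ for $y\ge-1$ and $q\ge2$, so also $\Xi\ge(1+t)^{p/q}\ge1+t^{p/q}$. Taking $\lambda=1/R_p'$ proves (2) with $c_p=9R_p'$. $\blacksquare$

### A.5 Suboptimality of Sparse Policies

Fix $\pi$, and let $Q^\pi$ be its action-value function in $M^\star$. Independently at each state $s$, draw $W(\cdot|s)$ from Lemma 2 with $\beta=\pi(\cdot|s)$ and $Q=Q^\pi(s,\cdot)$. The policy $W$ is $k$-sparse. By backward induction it has the same value function as $\pi$, so $J(W)=J(\pi)$ always.

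We claim that every nonnegative function $F$ of the trajectory satisfies
$$\|\mathbb E^WF\|_p\le(\mathbb E^\pi F^q)^{1/q},\tag{4}$$
where the norm is over the draw of $W$.

For a history $\omega$, let $X(\omega)$ be the expectation of $F$ when $\omega$ is continued with $W$. Let $Y(\omega)^q$ be the expectation of $F^q$ when it is continued with $\pi$. We show $\|X(\omega)\|_p\le Y(\omega)$ by backward induction. For a complete trajectory the two sides are equal. If $\omega$ ends in state $s$, then
$$X(\omega)=\sum_aW(a|s)\sum_oM^\star(o|s,a)\,X(\omega ao).$$
Each $X(\omega ao)$ depends only on later layers, so these variables are independent of $W(\cdot|s)$. Condition on $W(\cdot|s)$ and apply Minkowski's inequality, the induction hypothesis and Jensen's inequality. The conditional $L^p$ norm of $X(\omega)$ is at most $\sum_aW(a|s)x_a$, where
$$x_a=\Big(\sum_oM^\star(o|s,a)\,Y(\omega ao)^q\Big)^{1/q}.$$
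By (2), $\|X(\omega)\|_p\le(\sum_a\pi(a|s)x_a^q)^{1/q}=Y(\omega)$. This proves (4).

On the event of Lemma 1, since $F_M^q\le F_M^2$, we get $\|(J(W)-J_M(W))_+\|_p\le\eta_\pi^{1/q}$ for all $M\in\mathcal V$. The constant-value case of Theorem 1, at level $\delta/2$, gives Theorem 3. For its last sentence, take $q=2$ and $p=\ln(2/\delta)\ge2$, and note that $\sigma<1/2$. $\blacksquare$

### A.6 Lower Bound for Deterministic Policies

**Tree problems.** Both lower bounds use a deterministic $A$-ary tree of depth $h$, with $K=A^h$ leaves. The only reward comes at the leaf. Every action at leaf $j$ pays a Bernoulli reward of mean $1/2-X_j$, and a model is a vector $X\in[0,1/4]^K$.

The distribution $\Phi$ puts mass $2/(CK)$ on the first action of each leaf. It divides the remaining mass, which is at least $1/2$, equally among the $h$ internal layers, and uniformly within each.

Suppose at least half of the $X_j$ vanish. Consider the policy that reaches those leaves uniformly and then plays the first action. It is optimal, and its ratio $d^\pi/\Phi$ is at most $C$ at the leaves and at most $4h\le C$ elsewhere. Any class of such models is therefore $C$-covered. A policy that reaches leaf $j$ with probability $w_j$ has suboptimality $\sum_jw_jX_j$.

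**Proof of Theorem 2(b).** Take $A=2$, and set
$$b=400\delta\le\frac14,\qquad\Delta=\min\Big\{\frac14,\sqrt{\frac{C\ln N}{64nb}}\Big\}.$$
Draw $N$ models $X^1,\dots,X^N$ with independent entries, each equal to $\Delta$ with probability $b$ and to $0$ otherwise. Draw the true index $I$ uniformly, and then draw the data.

Let $T$ be the number of samples at leaves, and let $\Gamma=(1+8b\Delta^2)^T$. Each of the following fails with probability at most $1/16$.

1. Every model has at least $K/2$ zero entries. By Hoeffding's inequality, the failure probability is at most $Ne^{-K/8}$.
2. No leaf is sampled twice. The failure probability is at most $n^2/(2K)$.
3. $\Gamma\le16N^{1/4}$. This follows from $\mathbb E\Gamma\le\exp(16nb\Delta^2/C)\le N^{1/4}$.

Condition on sampled pairs satisfying 2 and 3. Let $L_i$ be the likelihood of the observed rewards under $X^i$, divided by their likelihood when all rewards are Bernoulli of mean $1/2-b\Delta$.

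For fixed rewards and a freshly drawn model, $L_i$ is a product of $T$ independent factors. Each has mean one and variance at most $b\Delta^2/(7/16)^2\le8b\Delta^2$. So, given $I$ and the data, the variables $L_i$ with $i\ne I$ are independent, with $\mathbb EL_i=1$ and $\mathbb EL_i^2\le\Gamma$.

For the true model, $\mathbb EL_I$ is the average of this same second moment over rewards drawn from the reference law. Hence $\mathbb EL_I\le\Gamma\le N$. By Markov's inequality, except with probability $1/16$,
$$\sum_iL_i\le32N.\tag{5}$$

Fix a leaf $j$, and let $Y_i=L_i\mathbf 1\{X^i_j=\Delta\}$ for $i\ne I$. The leaf was sampled at most once, and its likelihood factor is at least $1/2$. So $\mathbb EY_i\ge b/2$ and $\mathbb EY_i^2\le\Gamma$. Independent nonnegative variables satisfy (Maurer, 2003)
$$\Pr\Big(\sum Y_i\le\sum\mathbb EY_i-u\Big)\le\exp\Big(-\frac{u^2}{2\sum\mathbb EY_i^2}\Big).$$
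Therefore
$$\sum_{i\ne I}Y_i\ge(N-1)b/4\tag{6}$$
holds for all leaves, except with probability $K\exp(-N^{3/4}b^2/1024)\le K\exp(-156N^{1/4})\le1/16$. Here we used $\delta\ge N^{-1/4}$, $\ln n\le N^{1/4}$ and $K\le16(n^2+\ln16N)$.

Given the class and the data, the posterior of $I$ is proportional to $L_i$. By (5) and (6), with probability at least $11/16$ the class is $C$-covered and *every* leaf has posterior probability at least $b/256$ of being $\Delta$-suboptimal. Some fixed $C$-covered class therefore has the latter property with probability at least $11/16$ over $I$ and the data.

A deterministic policy reaches one leaf. On this class, averaged over $I$, every algorithm is thus $\Delta$-suboptimal with probability at least $\frac{11}{16}\cdot\frac{400\delta}{256}>\delta$. Finally, $\Delta$ is at least the stated bound. $\blacksquare$

### A.7 Lower Bound for Sparse Policies

Use the tree problems of Appendix A.6. We treat any algorithm whose output reaches at most $m$ leaves, where $8\le K/m\le1/(50\delta)$. This includes $k$-sparse policies, with $m=k^h$, and mixtures of $m$ deterministic policies.

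**The class.** Set
$$\bar n=\frac{4n}{CK}+\ln2K,\qquad\Delta=\frac1{10\sqrt{\bar n\ln8K}} .$$
Choose a prime $P\in[K,2K]$ and label the leaves $0,\dots,K-1$. There is one model for each $(u,v)\in\mathbb F_P^2$ with $v\ne0$. Let $t_j\in\{1,\dots,P\}$ represent $u+vj$, and set
$$X_j=\frac{\Delta}{t_j}\,\mathbf 1\{t_j\le2m\}.$$
The $t_j$ are distinct. Each model therefore has at most $2m\le K/4$ nonzero entries, and $\sum_jX_j^2\le2\Delta^2$. The class is $C$-covered and has at most $4K^2$ members.

**Every output fails in many models.** Fix leaf probabilities $w$ with at most $m$ nonzero entries. Say that $w$ *fails* if $t_j\le2mw_j$ for some $j$. In that case its suboptimality is at least $\Delta/(2m)$.

For uniform $(u,v)$, the probabilities of these events sum to
$$S=\frac1P\sum_j\lfloor2mw_j\rfloor\in\Big[\frac mP,\frac{2m}P\Big],\qquad\text{so } S\le\frac14 .$$
Each pair $(t_i,t_j)$ is uniform over distinct values, so the probabilities of the pairwise intersections sum to at most $S^2$. Hence $w$ fails in a fraction at least $S-S^2\ge m/(4K)$ of the models.

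**The data do not help.** The sampled pairs have the same law in every model. By a Chernoff bound, with probability at least $1/2$ every leaf count $n_j$ is at most $\bar n$. Condition on such pairs. Then
$$V:=\sum_jn_jX_j^2\le\frac1{50\ln8K}.$$

Let $\Pr_0$ be the law of the rewards when $X=0$, and let $\Lambda$ be the likelihood ratio of model $(u,v)$ against it. Under $\Pr_0$, a sample at leaf $j$ adds $\ln(1\pm2X_j)$ to $\ln\Lambda$, with a uniform sign. This term has mean at least $-4X_j^2$ and range at most $5X_j$. Hoeffding's inequality gives
$$\Pr\nolimits_0(\ln\Lambda<-1)\le e^{-1/(50V)}\le\frac1{8K}.$$
It follows that
$$\Pr\nolimits_{u,v}(\text{output fails in }(u,v))\ge\frac1e\Big(\Pr\nolimits_0(\text{output fails in }(u,v))-\frac1{8K}\Big).$$

Under $\Pr_0$ the output does not depend on $(u,v)$, so the right side averages to at least $m/(8eK)$. After removing the conditioning, some model has failure probability at least $m/(16eK)>\delta$. Finally, $\bar n\le5\ln(8K)\max\{1,n/(CK)\}$, so
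$$\frac\Delta{2m}\ge\frac{\min\{1,\sqrt{CK/n}\}}{45\,m\ln8K}.$$
Substituting $K=A^h$ and $m=k^h$ proves Theorem 4. $\blacksquare$

### A.8 Proof of Corollary 1

For the upper bound on $\theta_{A,k}$, let $\sigma=\log_Ak$ and apply Theorem 4 with $C=4h$. If $\sigma\ge1/2$, a constant $h$ gives exponent $1/2$. Otherwise, let $u=\min\{1,c/(1-\sigma)\}$. Choose $A^h$ within a constant factor of $n^u$, subject to $A^{h(1-\sigma)}\le n^c/50$. Up to logarithms, the lower bound is $n^{-\sigma u-(1-u)/2}=n^{-\theta(\sigma,c)}$. For $k=1$, Theorem 2(a) and the trivial bound $\mathrm{SubOpt}\le1$ match it.

For the limit, fix $0<\sigma'<\min\{\sigma,1/2\}$. For any fixed $p$, we have $c_pA^{\sigma'}\le A^\sigma$ once $A$ is large. Apply Theorem 3 in two ways.

- With $q=2$ and $1/p=(1/2-\sigma')/(1-\sigma')$, it gives exponent $1/2-c(1/2-\sigma')/(1-\sigma')$.
- With $q=1/\sigma'$ and any $p\ge q$, we have $(p/q-1)/(p-1)\le\sigma'$, and it gives exponent $\sigma'-c/p$.

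Let $A\to\infty$, then $p\to\infty$ in the second choice, and then $\sigma'\uparrow\min\{\sigma,1/2\}$. The larger of the two exponents tends to $\theta(\sigma,c)$. Continuity of $\theta$ in $\sigma$ and the upper bound complete the proof. $\blacksquare$

## Appendix B: Related Work

**Hedging in offline learning.** Our question comes from Appendix B.2 and the concluding discussion of Buckman, Gelada and Bellemare (ICLR 2021, arXiv:2009.06799). The closest later work we know is by Zhang, Zhai and Zanette (2024). They show that stochastic policies can be much better than deterministic ones in multi-armed bandits with very few samples per arm. Chernozhukov, Lee, Rosen and Sun (2025) optimize lower confidence bounds over policies and allocations. We know of no earlier minimax bounds in terms of the number of actions used per state.

**Single-policy guarantees.** Jin, Yang and Wang (2021), Rashidinejad et al. (2021) and Li et al. (2024) return deterministic policies with logarithmic dependence on $1/\delta$. They use tabular or linear structure, which supplies pointwise confidence intervals. Theorem 2 shows that this cannot extend to general model classes. Xie et al. (2021), Zanette, Wainwright and Brunskill (2021) and Uehara and Sun (2022) use pessimism over a version space and allow stochastic outputs. Our set $\mathcal V$ follows this line of work. The second half of Lemma 1 is a variant of the subadditivity of squared Hellinger distance (Jayram, 2009; Foster, Kakade, Qian and Rakhlin, 2021).

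**Randomization under ambiguity.** That randomization can improve a worst case is classical (Raiffa, 1961). It appears in treatment choice (Manski, 2009) and in $s$-rectangular robust MDPs (Wiesemann, Kuhn and Rustem, 2013). Quantilizers (Taylor, 2016) sample from a reweighted base distribution to limit the harm of a wrong objective, as the reweighting in Appendix A.1 does. Percentile optimization (Delage and Mannor, 2010) takes a quantile over a distribution of models, whereas Definition 1 takes it over the algorithm's own coins. Ma, Verchand and Samworth (2024) develop minimax lower bounds for quantiles of the loss.

**Sparsification and hypercontractivity.** Sampling gives sparse approximations to mixed strategies (Althöfer, 1994; Lipton and Young, 1994), with a support that grows with the required accuracy. Unbiased rounding that preserves linear statistics is the idea behind balanced sampling (Deville and Tillé, 2004). The induction in Appendix A.5 adapts the tensorization of hypercontractive inequalities by Minkowski's inequality (Bonami, 1970; Beckner, 1975). Appendix A.6 uses random coding with a second-moment estimate.
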